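\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\sE{{\sf E}}\def\sP{{\sf P}}\def\Var{{\sf Var}}\def\Ent{{\sf Ent}}
\def\set{{\cal E}}\def\cI{{\cal I}}\def\cH{{\cal H}}\def\cF{{\cal F}}
\def\cK{{\cal K}}\def\cW{{\cal W}}\def\bbR{\mathbb{R}}\def\one{\mathbf{1}}
\def\rd{{\rm d}}\def\eps{\varepsilon}
\def\CP{C_{\rm P}}\def\CLS{C_{\rm LS}}

\title{\sf\textbf{A Poincar\'e Dichotomy for Wasserstein Distributionally Robust Rare-Event Simulation with IID Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating, to a small relative error $\eps$, the worst-case probability of an event over a $q$-Wasserstein ball of radius $\delta$, where $1\le q\le2$. The nominal model consists of iid inputs with an arbitrary nondegenerate law $\mu$. Cost is the number of projections onto the event, in the worst case over all closed events and all dimensions. We prove a dichotomy. If $\mu$ satisfies a Poincar\'e inequality, the cost is bounded no matter how rare the event is. Otherwise, handling all worst-case probabilities above a small level $p$ costs order $1/(p\eps^2)$. In the first case, for small $\delta\le\eps$, we determine the cost up to universal constants through an entropy inequality for a single input. Crude Monte Carlo attains both orders, so no adaptive algorithm improves on it by more than a constant factor in these worst cases. Under a Poincar\'e inequality, we also characterize the scalar input laws for which crude Monte Carlo has \emph{vanishing relative error} uniformly over all closed events and dimensions. The normal law is one of them.
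\end{abstract}

\section{Introduction}
Small failure probabilities drive decisions in finance, insurance and engineering, and they are expensive to simulate: crude Monte Carlo needs about $1/p$ samples to estimate a probability $p$ \citep{AG}. Variance reduction can remove this cost, but it requires knowledge of the geometry of the event, and guarantees are hard to obtain for complex systems \citep{Arief}. Small probabilities are also sensitive to the input model. It is therefore natural to report their largest value over a Wasserstein ball around a nominal distribution \citep{BM,GK}.

The simulation of this worst-case probability was taken up by \citet{ACZ}. For a Gaussian nominal distribution, the 2-Wasserstein distance, and dilations of a fixed convex set, they construct an importance sampler, DRIS, with vanishing relative error. They ask what can be done for non-convex sets, for other nominal distributions, and for other Wasserstein orders. Behind these questions lies a more basic one: \emph{when is a robust rare-event probability hard to estimate?}

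We answer this question for iid inputs with any nondegenerate law $\mu$ and for orders $q\in[1,2]$. Our measure of hardness is the number of projections onto the event that are needed in the worst case over closed events and dimensions. The answer is governed by one function $\ell(p)$, which measures how deep inside a set of probability at most $p$ a typical point of that set can lie. For a small relative error $\eps$, Theorem~\ref{thm:main} gives two alternatives.
\begin{itemize}
\item If $\mu$ satisfies a Poincar\'e inequality, the cost does not grow with rarity. For small radii $\delta\le\eps$, it equals $\eps^{-2}(\ell(\delta)/\delta)^q$ up to universal constants.
\item Otherwise, for every radius, the cost of handling all worst-case probabilities above a small level $p$ is of order $1/(p\eps^2)$.
\end{itemize}
The lower bounds apply to every adaptive algorithm that learns the event through projections, including importance sampling and splitting schemes. The upper bounds are attained by crude Monte Carlo. For Gaussian inputs, crude Monte Carlo even has vanishing relative error, uniformly over all closed sets in all dimensions (Theorem~\ref{thm:vre}). That property thus needs neither convexity nor a change of measure, although DRIS has a faster rate on the family for which it was designed.

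To make these results usable, we compute $\ell$, up to universal constants, from an entropy inequality for one input (Theorem~\ref{thm:letter}). It follows that $\ell$ is finite exactly under a Poincar\'e inequality, and that it decays at the fastest possible rate exactly under a logarithmic Sobolev inequality. We also determine when it tends to zero (Theorem~\ref{thm:class}).

On the statistical side, the closest work is that of \citet{Gao}, who uses transport inequalities to bound true expected losses by empirical robust losses without a curse of dimensionality. Our concern is the relative error in the robust value itself, for indicator losses. The estimator that we analyze is not new. It underlies the reformulations of chance constraints by \citet{CKW} and \citet{Xie}, and it is essentially the crude benchmark of \citet{ACZ}.

On the geometric side, \citet{GRS15} prove that dimension-free concentration is equivalent to a Poincar\'e inequality. The finiteness criterion for $\ell$ can also be deduced from their theorem. Dimension-free inequalities between the exponential and Gaussian cases were developed by \citet{LO} and \citet{BCR}, and \citet{Yu} relates the isoperimetry of exponentially small sets in products to logarithmic Sobolev inequalities under nonnegative curvature. Our entropy inequality is a variant of the inf-convolution inequalities of \citet{GRS11}. Theorem~\ref{thm:letter} differs from these results in giving a two-sided estimate at each small probability level, for every input law and without a curvature assumption.

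Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:prelim} studies $\ell$. Section~\ref{sec:main} contains the results on simulation, which Section~\ref{sec:num} compares with published experiments. Section~\ref{sec:conclude} discusses limitations. The appendices contain the proofs.

\section{Problem Formulation}\label{sec:problem}
Let $\mu$ be a Borel probability measure on $\bbR^m$ that is not a point mass. The nominal distribution is the product $\sP_0=\mu^n$ on $\bbR^{mn}$, with the Euclidean norm. Since $n=1$ is allowed, our upper bounds also cover dependent inputs. Fix $q\in[1,2]$, and let $\cW_q(\sP_0,\sP)$ be the infimum of $(\sE\|X-X'\|^q)^{1/q}$ over couplings of $X\sim\sP_0$ and $X'\sim\sP$. For $\delta>0$ and a nonempty closed set $\set\subset\bbR^{mn}$, the target is
\[
p_*=\sup\{\sP(\set):\cW_q(\sP_0,\sP)\le\delta\}.
\]

An algorithm knows $\mu,n,q$ and $\delta$, and it learns about $\set$ through \emph{queries}. A query at a point $x\in\bbR^{mn}$ returns all points of $\set$ nearest to $x$, and hence the distance $d(x,\set)$. Query points may be chosen adaptively and at random, and all other computation is free.

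\begin{definition}
For $p\ge0$, let $N^*(\eps,\delta;p)$ be the least $N$ with the following property: for every $n$, some algorithm making at most $N$ queries returns $\widehat p$ with $\sP(|\widehat p-p_*|\le\eps p_*)\ge3/4$ for every nonempty closed $\set$ with $p_*\ge p$. We write $N^*(\eps,\delta)=N^*(\eps,\delta;0)$.
\end{definition}

Our second criterion is a uniform version of the one applied to DRIS by \citet{ACZ}.

\begin{definition}
Fix $\delta$, and suppose that $\sqrt N(\widehat p_N-p_*)\Rightarrow{\cal N}(0,\sigma^2)$ whenever $p_*<1$, where $\sigma$ depends on $n$ and $\set$. The estimator $\widehat p_N$ has \emph{uniformly vanishing relative error} if the supremum of $\sigma/p_*$ over all $n$ and $\set$ with $p_*\le p$ tends to zero as $p\to0$.
\end{definition}

Let $\Ent(h)=\sE[h\log h]-\sE h\log\sE h$. The Poincar\'e and logarithmic Sobolev constants $\CP,\CLS\in(0,\infty]$ are the least numbers such that
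\[
\Var_\mu(f)\le\CP\int\|\nabla f\|^2\rd\mu,\qquad
\Ent_\mu(f^2)\le2\CLS\int\|\nabla f\|^2\rd\mu
\]
for all $f\in C_b^\infty$, the bounded smooth functions with bounded derivatives. Both inequalities pass to $\mu^n$ with the same constants. The standard normal law has $\CP=\CLS=1$, every log-concave law has $\CP<\infty$, and Student, lognormal and Bernoulli laws have $\CP=\infty$; see \citet[Chapters 4 and 5]{BGL}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $c$ and $C$ are positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $\sE_0$ for expectation under $\sP_0$, put $D=d(X,\set)$, and let $Q$ be the left-continuous quantile function of $D$. For $u>0$, let $\phi_u(z)=(1-(z/u)^q)_+$.

{\sf\textbf{Duality.}} The adversary moves the mass nearest to $\set$ until the budget is spent. The following form of this known fact \citep{BM,GK} allows atoms.

\begin{lemma}[Duality]\label{lem:dual}
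For any nominal distribution, $p_*=\max\{\alpha\in[0,1]:\int_0^\alpha Q^q\le\delta^q\}>0$, and
\begin{equation}\label{eq:dual}
p_*\le(\delta/u)^q+\sE_0\phi_u(D)\quad\text{for all }u>0.
\end{equation}
If $p_*<1$, then $\int_0^{p_*}Q^q=\delta^q$, and \eqref{eq:dual} is an equality at $u_*=Q(p_*)\ge\delta p_*^{-1/q}$.
\end{lemma}

A sample in the rare set $\{D<u_*\}$ contributes $\phi_{u_*}(D)$ to \eqref{eq:dual}. This contribution is small unless the sample lies deep inside that set, which suggests the next definition.

{\sf\textbf{The depth profile.}} For $p\in(0,1)$, with $\sup\emptyset=0$, let
\[
\ell_n(p)^2=\sup\big\{\sE_0[d(X,A^c)^2\mid X\in A]:A\subset\bbR^{mn}\text{ open},\ 0<\mu^n(A)\le p\big\},
\qquad\ell(p)=\sup_n\ell_n(p).
\]
These functions are nondecreasing in $p$ and may be infinite.

\begin{lemma}[Basic Properties of $\ell$]\label{lem:basic}
Let $p\in(0,1)$.
\begin{enumerate}
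\item[(a)] $\sE_0(Q(p)-D)_+^2\le p\,\ell(p)^2$.
\item[(b)] If $0<r<\infty$ and $3r\le\ell(p)$, there are $k$ and an open $A\subset\bbR^{mk}$ with $0<\mu^k(A)\le p$ and $\mu^k(d(\cdot,A^c)\ge r)\ge\mu^k(A)/2$. If $3r\le\ell_1(p)$, one can take $k=1$.
\item[(c)] $\ell(p^2)\ge\ell(p)/6$, and $\ell(p)\ge c_\mu\log^{-3}(1/p)$ for $p\le1/2$, where $c_\mu>0$ depends only on $\mu$.
\end{enumerate}
\end{lemma}

The definition of $\ell$ involves all sets in all dimensions. We now reduce it to one input. For $s>0$ and a positive bounded continuous $h$ on $\bbR^{mn}$, put
\begin{equation}\label{eq:I}
\cI_s(h)=\int\sup_y\Big\{h(x)\Big(1-\frac{\|x-y\|^2}{s}\Big)-h(y)\Big\}\,\mu^n(\rd x).
\end{equation}
The supremum is nonnegative, is nondecreasing in $s$, and is attained within distance $\sqrt s$ of $x$. One may view $4\cI_s/s$ as Fisher information at resolution $\sqrt s$. Let $\cH_t$ be the class of positive continuous $h$ on $\bbR^m$ with $\sup h\le e^t\inf h$. With $\inf\emptyset=\infty$, define
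\[
s(t)=\inf\{s>0:\Ent_\mu(h)\le100\,t\,\cI_s(h)\text{ for all }h\in\cH_t\}.
\]

\begin{theorem}[Single-Input Formula]\label{thm:letter}
For every $\mu$ and $t\ge2$, $\;s(t)/20\le\ell(e^{-t})^2\le Cs(t)$.
\end{theorem}

The formula allows us to classify input laws. For $m=1$, we use the tail condition
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}\frac{\mu((x+r,\infty))}{\mu((x,\infty))}
=\lim_{x\to\infty}\frac{\mu((-\infty,-x-r))}{\mu((-\infty,-x))}=0\quad\text{for all }r>0,
\end{equation}
where $0/0=0$.

\begin{theorem}[Asymptotic Behavior of $\ell$]\label{thm:class}\leavevmode
\begin{enumerate}
\item[(a)] $\ell(p)^2\le\CP/(1-p)$ for all $p$, and $\ell(p)^2\ge c\,\CP/\log(1/p)$ for $p\le e^{-2}$. In particular, $\ell\equiv\infty$ if $\CP=\infty$.
\item[(b)] $\ell(p)^2\le2\CLS/\log(1/p)$ for all $p$, and $\liminf_{p\to0}\ell(p)^2\log(1/p)\ge c\,\CLS$.
\item[(c)] $\ell(0+)=0$ if and only if $\CP<\infty$ and $\ell_1(0+)=0$. For $m=1$, the condition $\ell_1(0+)=0$ is equivalent to \eqref{eq:tail}.
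\end{enumerate}
\end{theorem}

\section{Main Algorithm and Results}\label{sec:main}
\subsection{The Crude Monte Carlo Estimator}
Let $\widehat p_N$ be the worst-case probability over the ball of radius $\delta$ around the empirical distribution of $N$ nominal samples. By Lemma~\ref{lem:dual}, Algorithm~\ref{alg} computes it. The algorithm uses only distances, and it needs no density or dominating point.

\begin{algorithm}[ht]
\caption{Crude Monte Carlo for the worst-case probability}\label{alg}
\begin{algorithmic}[1]
\State Draw $X_1,\dots,X_N$ independently from $\sP_0$ and compute $D_i=d(X_i,\set)$
\State Sort the distances as $D_{(1)}\le\dots\le D_{(N)}$
\State Find the largest $k\in\{0,\dots,N\}$ with $T_k=\sum_{i\le k}D_{(i)}^q\le N\delta^q$
\State \textbf{Return:} $\widehat p_N=1$ if $k=N$, and $\widehat p_N=\big(k+(N\delta^q-T_k)/D_{(k+1)}^q\big)/N$ otherwise
\end{algorithmic}
\end{algorithm}

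\subsection{Efficiency of Crude Monte Carlo}
\begin{theorem}[Finite-Sample Relative Error]\label{thm:finite}
For all $n,N\ge1$, $\delta>0$, $\eps\in(0,1)$ and nonempty closed $\set$,
\begin{align}
\sP(|\widehat p_N-p_*|>\eps p_*)&\le\frac{9}{Np_*\eps^2},\label{eq:crude}\\
\sP(|\widehat p_N-p_*|>\eps p_*)&\le\frac{324}{N\eps^2}\Big(\frac{\ell(\beta)}{\delta}\Big)^q+e^{-N\beta/8}
\quad\text{whenever }2p_*\le\beta<1.\label{eq:fine}
\end{align}
\end{theorem}
The first bound has the familiar dependence on rarity. The second has none, and it remains informative when $Np_*$ is far below one.

\begin{theorem}[Vanishing Relative Error]\label{thm:vre}
Suppose that $\CP<\infty$. If $p_*<1$, then $\sqrt N(\widehat p_N-p_*)\Rightarrow{\cal N}(0,\sigma^2)$, where $\sigma^2=\Var(\phi_{u_*}(D))$ satisfies
\[
\frac{\sigma^2}{p_*^2}\le\frac{4\,p_*^{2/q-1}\ell(p_*)^2}{\delta^2}.
\]
For each fixed $\delta$, the estimator has uniformly vanishing relative error if $q<2$, or if $q=2$ and $\ell_1(0+)=0$. For $q=2$ and $m=1$, it has this property if and only if \eqref{eq:tail} holds.
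\end{theorem}
For standard normal inputs and $q=2$, Theorems~\ref{thm:class}(b) and~\ref{thm:vre} give
\begin{equation}\label{eq:gauss}
\frac{\sigma^2}{p_*^2}\le\frac{8}{\delta^2\log(1/p_*)}
\end{equation}
for every closed set with $p_*<1$, in every dimension.

\subsection{Optimality among All Algorithms}
Our main result shows that the bounds of Theorem~\ref{thm:finite} describe the problem itself.

\begin{theorem}[Complexity Dichotomy]\label{thm:main}
Let $q\in[1,2]$ and $0<\eps\le10^{-4}$.
\begin{enumerate}
\item[(a)] If $\CP<\infty$, then $N^*(\eps,\delta)\le C\eps^{-2}\big(1+(\sqrt{\CP}/\delta)^q\big)$ for all $\delta>0$. Moreover, there is $\delta_0>0$, depending only on $\mu$, such that for $\delta\le\min\{\delta_0,\eps\}$,
\[
N^*(\eps,\delta)\asymp\frac1{\eps^2}\Big(\frac{\ell(\delta)}{\delta}\Big)^q
\asymp\frac{s(\log(1/\delta))^{q/2}}{\eps^2\delta^q}.
\]
\item[(b)] If $\CP=\infty$, then $N^*(\eps,\delta;p)\asymp1/(p\eps^2)$ for all $\delta>0$ and $0<p\le1/50$. In particular, $N^*(\eps,\delta)=\infty$.
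\end{enumerate}
Algorithm~\ref{alg} attains all the upper bounds.
\end{theorem}

\begin{example}
Let $q=2$, with $\eps$ and $\delta$ as in the two-sided estimate of part (a). By Theorem~\ref{thm:class}, normal inputs have $N^*(\eps,\delta)\asymp1/(\eps^2\delta^2\log(1/\delta))$. This order occurs for small $\delta$, up to constants depending on $\mu$, exactly when $\CLS<\infty$, and no input law has a smaller order. Standard Laplace inputs satisfy a Poincar\'e inequality but violate \eqref{eq:tail}, so they have $N^*(\eps,\delta)\asymp1/(\eps^2\delta^2)$. Student and Bernoulli inputs fall under part (b).
\end{example}

\section{Numerical Illustration}\label{sec:num}
We ran no new experiments, but the effect is visible in the crude Monte Carlo benchmark of \citet[Table 2]{ACZ}. That experiment concerns an option portfolio with normal inputs, $q=2$, $\delta=0.01$ and $N=10^7$. Table~\ref{tab} compares the reported errors with \eqref{eq:gauss} and with the error $1.96/\sqrt{Np_*}$ of estimating an ordinary probability of the same size. The reported errors stay nearly constant and lie below our bound, while the ordinary error grows fivefold.

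\begin{table}[ht]\centering\small
\caption{Relative errors of crude Monte Carlo at the 95\% level}\label{tab}
\begin{tabular}{cccc}\toprule
$p_*$&Reported&Bound from \eqref{eq:gauss}&Ordinary probability\\\midrule
$1.05\times10^{-4}$&2.5\%&5.8\%&6.0\%\\
$1.35\times10^{-5}$&3.5\%&5.2\%&16.9\%\\
$4.39\times10^{-6}$&3.4\%&5.0\%&29.6\%\\\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclude}
For iid inputs and $q\in[1,2]$, Wasserstein robustness makes the dimension-free cost of simulation independent of rarity exactly when the input law satisfies a Poincar\'e inequality.

The results have three limitations. First, the lower bounds use non-convex sets in high dimension. They leave room for large gains on structured events, such as those that DRIS achieves. Second, we count distance evaluations, and one evaluation can be expensive for a non-convex set. Third, we have not treated $q>2$, and the matching bounds in Theorem~\ref{thm:main}(a) require $\delta\le\eps$. It would be interesting to know whether adaptive methods gain an unbounded factor when $\eps$ is smaller than every power of $\delta$.

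\appendix
\section{Proofs of the Theoretical Results}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
A coupling that places mass $\alpha$ in $\set$ has $\sE\|X-X'\|^q\ge\int_0^\alpha Q^q$. Projecting the nearest mass $\alpha$ onto $\set$, with randomization among ties, attains this cost. This proves the formula for $p_*$. Next,
\[
p_*-(\delta/u)^q\le\int_0^{p_*}\big(1-(Q/u)^q\big)\le\sE_0\phi_u(D).
\]
If $p_*<1$, continuity in $\alpha$ gives $\delta^q=\int_0^{p_*}Q^q\le p_*u_*^q$, and both inequalities above are equalities at $u=u_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The open set $A=\{d(\cdot,\set)<Q(p)\}$ has measure at most $p$, and $d(X,A^c)\ge(Q(p)-D)_+$.

(b) Suppose that no such set exists. Take any open $A$ with $0<\mu^k(A)\le p$, and let $A^{(j)}=\{d(\cdot,A^c)>jr\}$. Points of $A^{(j+1)}$ are farther than $r$ from the complement of $A^{(j)}$, so $\mu^k(A^{(j+1)})\le\mu^k(A^{(j)})/2$. Hence
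\[
\sE_0[d(X,A^c)^2\mid X\in A]\le r^2\sum_{j\ge0}(2j+1)2^{-j}=6r^2.
\]
This contradicts $3r\le\ell(p)$. The same argument applies to $\ell_1$.

(c) Let $r$ and $A$ be as in (b). The set $A\times A$ has measure at most $p^2$, and at least a quarter of its mass is at distance at least $r$ from its complement. Thus $\ell(p^2)\ge r/2$, which proves the first claim. Since $\mu$ is not a point mass, $\ell(1/2)>0$. The second claim follows by iteration and monotonicity, because $\log_26<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:letter}]
\emph{Step 1: From Sets to Functions.} Assume that $\ell(e^{-t})<\infty$. Let $h\in\cH_t$ have $H=\Ent_\mu(h)>0$. By homogeneity we may take $\int h\,\rd\mu=1$, so that $h\le e^t$ and $H\le t$. The elementary inequality $e^{-y}-1+y\ge y^2/(2+y_+)$, at $y=\log h$, gives
\[
\int h\log^2h\,\rd\mu\le(t+2)\int(h\log h-h+1)\,\rd\mu\le2tH.
\]
Let $n=\lceil16t/H\rceil\le17t/H$ and $G(x)=\prod_{i\le n}h(x_i)$. Under the probability measure $G\,\rd\mu^n$, the variable $\log G$ has mean $nH\ge16t$ and variance at most $2tnH$. By Chebyshev's inequality, it exceeds $2t$ with probability at least $3/4$. Therefore
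\[
\int(G-e^t)_+\,\rd\mu^n\ge\tfrac34(1-e^{-t})\ge0.6.
\]
Lemma~\ref{lem:coarea} in Appendix~\ref{app:tech}, with $L=e^t$, $r=2\ell(e^{-t})$ and $s=5r^2$, yields $\cI_s(G)\ge0.45-0.2=1/4$.

For positive numbers $a_i$, we have $1-\prod_ia_i\le\sum_{i:a_i<1}(1-a_i)$. Taking $a_i=h(y_i)/h(x_i)$ gives
\[
\sup_y\Big\{1-\frac{G(y)}{G(x)}-\frac{\|x-y\|^2}s\Big\}
\le\sum_{i=1}^n\sup_{y_i}\Big\{1-\frac{h(y_i)}{h(x_i)}-\frac{\|x_i-y_i\|^2}s\Big\}.
\]
Integration against $G\,\rd\mu^n$ shows that $\cI_s(G)\le n\cI_s(h)$. Hence $H\le68t\,\cI_s(h)$, and $s(t)\le20\ell(e^{-t})^2$.

\emph{Step 2: Tensorization.} Assume that $s(t)<s<\infty$. We claim that for every $n$ and every continuous $G:\bbR^{mn}\to[1,e^t]$,
\begin{equation}\label{eq:tensor}
\Ent_{\mu^n}(G)\le408\,t\,\cI_{8s}(G).
\end{equation}
We move one coordinate at a time, as in the coupling method of \citet{Marton}, and stop once the conditional mean of $G$ has been halved.

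Let $X=(X_1,\dots,X_n)\sim\mu^n$ and $\cF_i=\sigma(X_1,\dots,X_i)$. Let $G_i(x_1,\dots,x_i)$ be the integral of $G$ over the last $n-i$ inputs. Each section $G_i(y_1,\dots,y_{i-1},\cdot)$ belongs to $\cH_t$. Recursively, let $Y_i$ be a measurably chosen maximizer in \eqref{eq:I} for $h=G_i(Y_1,\dots,Y_{i-1},\cdot)$ at $x=X_i$. Put
\[
W_i=G_i(X_1,\dots,X_i),\qquad Z_i'=G_i(Y_1,\dots,Y_{i-1},X_i),\qquad Z_i=G_i(Y_1,\dots,Y_i),
\]
and $Z_0=\sE G(X)$. Then $\sE[Z_i'\mid\cF_{i-1}]=Z_{i-1}$. Write $\Psi(z)=z\log z$. The nonnegativity of the supremum in \eqref{eq:I} and the definition of $s(t)$ give, respectively,
\begin{equation}\label{eq:onestep}
Z_i'-Z_i\ge Z_i'\|X_i-Y_i\|^2/s,\qquad
\sE[\Psi(Z_i')-\Psi(Z_{i-1})]\le100t\,\sE[Z_i'-Z_i].
\end{equation}
Let $\Gamma=\sE(W_n-Z_n)_+$. By telescoping, $\sum_i\sE[Z_i'-Z_i]=\sE[W_n-Z_n]\le\Gamma$. On $[1,e^t]$, the function $\Psi$ is increasing and $(t+1)$-Lipschitz. In particular $\Psi(Z_i)\le\Psi(Z_i')$, so
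\begin{equation}\label{eq:entgamma}
\Ent_{\mu^n}(G)=\sE[\Psi(W_n)-\Psi(Z_n)]+\sum_i\sE[\Psi(Z_i)-\Psi(Z_{i-1})]
\le(t+1)\Gamma+100t\Gamma\le102t\Gamma.
\end{equation}

Let $\tau$ be the first $i$ with $Z_i'<W_i/2$, or $\infty$ if there is none. Set $\widetilde Y_i=Y_i$ for $i<\tau$ and $\widetilde Y_i=X_i$ otherwise. Since $\{i<\tau\}\in\cF_i$, \eqref{eq:onestep} implies
\[
\sE\big[G(X)\|X-\widetilde Y\|^2\big]=\sum_i\sE\big[W_i\|X_i-Y_i\|^2\one\{i<\tau\}\big]\le2s\Gamma.
\]
On $\{\tau=i\}$, we have
\[
\sE[G(X)-G(\widetilde Y)\mid\cF_i]=W_i-Z_i'\ge\tfrac12W_i\ge\tfrac12\sE[(W_n-Z_n)_+\mid\cF_i].
\]
On $\{\tau=\infty\}$, we have $G(X)-G(\widetilde Y)=W_n-Z_n$. Thus $\sE(G(X)-G(\widetilde Y))_+\ge\Gamma/2$. Using the better of $y=X$ and $y=\widetilde Y$ in \eqref{eq:I}, we obtain $\cI_{8s}(G)\ge\Gamma/2-\Gamma/4$. Together with \eqref{eq:entgamma}, this proves \eqref{eq:tensor}.

\emph{Step 3: From Functions to Sets.} Let $p=e^{-t}$, and take any finite $r>0$ with $3r\le\ell(p)$. Let $A\subset\bbR^{mk}$ be given by Lemma~\ref{lem:basic}(b). Put $a=\mu^k(A)$ and $M=\lfloor p/a\rfloor$, so that $p/2\le Ma\le p$. For blocks $x^1,\dots,x^M\in\bbR^{mk}$, define
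\[
g(x)=\max_{j\le M}\min\{1,d(x^j,A^c)/r\},\qquad G=1+(e^t-1)g.
\]
The function $g$ is $1/r$-Lipschitz, $\sP_0(g>0)\le p$, and $\sP_0(g=1)\ge1-e^{-p/4}\ge p/5$. Hence $\bar G=\sE_0G\le2$. Since $G\log(G/\bar G)-G+\bar G$ is nonnegative, restricting its integral to $\{g=1\}$ gives
\[
\Ent(G)\ge(t-\log2-1)/5\ge0.03t.
\]
The integrand of $\cI_{8s}(G)$ vanishes where $g=0$ and is at most $e^t\sqrt{8s}/r$ elsewhere. So $\cI_{8s}(G)\le\sqrt{8s}/r$, and \eqref{eq:tensor} forces $r\le C\sqrt s$. Letting $r\uparrow\ell(p)/3$ and $s\downarrow s(t)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Step 1: Upper Bounds in (a) and (b).} This step is the classical argument for functions of small support. If $g$ vanishes outside an open set $A$ with $\mu^n(A)\le p$, the Cauchy--Schwarz and Jensen inequalities give
\[
\Var(g)\ge(1-p)\sE_0g^2,\qquad\Ent(g^2)\ge\log(1/p)\,\sE_0g^2.
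\]
Let $g_j$ be a mollification, at a scale below $1/j$, of $\min\{(d(\cdot,A^c)-2/j)_+,j\}$. Then $g_j\in C_b^\infty$ vanishes outside $A$, $\|\nabla g_j\|\le\one_A$, and $g_j\to d(\cdot,A^c)$ pointwise. Apply the Poincar\'e and logarithmic Sobolev inequalities for $\mu^n$ to $g_j$, and use Fatou's lemma.

\emph{Step 2: Lower Bounds in (a) and (b).} Let $h\in C_b^\infty$ satisfy $\inf h>0$ and $s\sup\|\nabla^2h\|\le\inf h$. By Taylor's theorem, the expression in braces in \eqref{eq:I} is at most $\|\nabla h(x)\|\rho-h(x)\rho^2/(2s)$, where $\rho=\|x-y\|$. Its maximum over $\rho$ is $s\|\nabla h(x)\|^2/(2h(x))$. If also $h\in\cH_t$ and $s>s(t)$, we conclude that
\begin{equation}\label{eq:fisher}
\Ent_\mu(h)\le50ts\int\frac{\|\nabla h\|^2}{h}\,\rd\mu.
\end{equation}
Take $h=1+\eta f$ with $f\in C_b^\infty$ and let $\eta\to0$. This gives $\CP\le100ts(t)$.

Next, suppose that $\lambda=\liminf_{t\to\infty}ts(t)$ is finite. Choose $t_j\to\infty$ and $s_j>s(t_j)$ with $t_js_j\to\lambda$. Then $s_j\to0$, so \eqref{eq:fisher} applies to the fixed function $h=f^2+\eta$, $\eta>0$, for all large $j$. Letting $j\to\infty$ and then $\eta\to0$ gives $\CLS\le100\lambda$. Theorem~\ref{thm:letter} now yields both lower bounds.

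\emph{Step 3: A Variance Bound.} Suppose that $\CP<\infty$. Fix $s,L>0$ and put $\kappa=2+32\CP/s$. We show that every positive bounded continuous $h$ on $\bbR^m$ satisfies
\begin{equation}\label{eq:varbound}
\Var_\mu(h\wedge L)\le\kappa L\,\cI_s(h).
\end{equation}
Let $f=h\wedge L$, $\lambda=L/s$, and $f_j(x)=\min_y\{f(y)+j\lambda\|x-y\|^2\}$ for $j=1,2$. The functions $f_j$ are Lipschitz, and $0\le f_1\le f_2\le f\le L$. If $f(x)-f(y)-\lambda\|x-y\|^2$ is positive, then $f(y)=h(y)$ and $\|x-y\|^2<s$, so this quantity is at most $h(x)(1-\|x-y\|^2/s)-h(y)$. Hence $\int(f-f_1)\,\rd\mu\le\cI_s(h)$.

If $f_2$ is differentiable at $x$ and $y$ attains its minimum, then $\nabla f_2(x)=4\lambda(x-y)$ and $f_1(x)\le f_2(x)-\lambda\|x-y\|^2$. Thus $\|\nabla f_2\|^2\le16\lambda(f_2-f_1)$ Lebesgue-almost everywhere. The right side is bounded and continuous. Applying the Poincar\'e inequality to mollifications of $f_2$ therefore gives $\Var_\mu(f_2)\le16\lambda\CP\cI_s(h)$. Since $\Var_\mu(f)\le2\Var_\mu(f_2)+2L\int(f-f_2)\,\rd\mu$, \eqref{eq:varbound} follows.

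\emph{Step 4: The Equivalence in (c).} Necessity follows from (a) and $\ell_1\le\ell$. For sufficiency, fix $r>0$, put $s=4r^2$, and choose $L_0\ge2$ with $2\ell_1(1/L_0)\le r$. Let $\kappa$ be as in Step 3, $L_k=2^kL_0$, and $K=\lceil7\kappa\rceil$. None of these depends on $t$.

Take $h\in\cH_t$ with $\int h\,\rd\mu=1$, and write $\cI=\cI_s(h)$. Lemma~\ref{lem:coarea} gives
\begin{equation}\label{eq:spike}
\int(h-L_k)_+\,\rd\mu\le2\cI+\tfrac12L_k\,\mu(h>L_k)\quad\text{for all }k\ge0.
\end{equation}
The mean of $h\wedge L_0$ is at most $1\le L_0/2$, so \eqref{eq:varbound} and Chebyshev's inequality give $L_0\mu(h>L_0)\le4\kappa\cI$. By \eqref{eq:spike} with $k=0$,
\[
\sum_{k\ge0}L_k\,\mu(h>L_k)\le2\int_{h>L_0}h\,\rd\mu\le2(2+6\kappa)\cI\le14\kappa\cI.
\]
Some $k<K$ therefore has $L_k\mu(h>L_k)\le2\cI$. For this $k$, \eqref{eq:spike} yields $\int(h-L_K)_+\,\rd\mu\le3\cI$. The last integral is also at most $1$, and it equals $1-\int(h\wedge L_K)\,\rd\mu$. For $0<z\le e^t$, we have $z\log z-z+1\le(z\wedge L_K-1)^2+t(z-L_K)_+$. Consequently,
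\[
\Ent_\mu(h)\le\Var_\mu(h\wedge L_K)+3\cI+3t\cI\le(\kappa L_K+3+3t)\cI.
\]
For large $t$, this is at most $100t\cI$, so $s(t)\le4r^2$. Since $r$ is arbitrary, Theorem~\ref{thm:letter} gives $\ell(0+)=0$.

\emph{Step 5: Scalar Inputs.} If $\ell_1(0+)=0$, then Markov's inequality on half-lines gives \eqref{eq:tail}. Conversely, assume \eqref{eq:tail} and fix $r>0$. There is $R>0$ such that $\mu([x,\infty))\le\mu((x-r,x))/5$ for all $x\ge R$, and symmetrically on the left. By compactness, $\mu((x-r,x+r))$ is bounded away from zero for $x\in\operatorname{supp}\mu\cap[-R,R]$.

Let $A$ be open with $0<\mu(A)\le p$. If $p$ is small enough, the closed set $F=\operatorname{supp}\mu\cap\{d(\cdot,A^c)\ge r\}$ thus misses $[-R,R]$. If $F$ has positive points and $x$ is the least of them, then $(x-r,x)\subset A$, so $\mu(F\cap(0,\infty))\le\mu(A)/5$. The same holds on the left, and hence $\mu(F)<\mu(A)/2$. Lemma~\ref{lem:basic}(b) shows that $\ell_1(p)<3r$.
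\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Write $p=p_*$, and realize $D_i=Q(U_i)$ with iid uniform variables $U_i$.

\emph{Step 1: Overestimation.} We may assume that $p<1$. By \eqref{eq:dual} for the empirical distribution,
\[
\widehat p_N\le(\delta/u_*)^q+\frac1N\sum_i\phi_{u_*}(D_i),
\]
and the right side has mean $p$. We have $\phi_u(z)\le\min\{\one\{z<u\},2(u-z)_+/u\}$. With $v=\delta p^{-1/q}\le u_*$, Lemma~\ref{lem:basic}(a) therefore gives
\begin{equation}\label{eq:second}
\sE_0\phi_{u_*}(D)^2\le p\min\{1,\,4\ell(p)^2/v^2\}.
\end{equation}
By Chebyshev's inequality, $\sP(\widehat p_N>(1+\eps)p)\le\min\{1,4\ell(p)^2/v^2\}/(Np\eps^2)$.

\emph{Step 2: Proof of \eqref{eq:crude}.} Let $\alpha=(1-\eps/2)p$, and move every sample with $U_i\le\alpha$ to $\set$. The mass moved has mean $\alpha$ and variance at most $p/N$. The cost $N^{-1}\sum_iD_i^q\one\{U_i\le\alpha\}$ has mean at most $\delta^q-\eps pQ(\alpha)^q/2$ and variance at most $pQ(\alpha)^{2q}/N$; it is zero if $Q(\alpha)=0$. Thus, outside an event of probability at most $8/(Np\eps^2)$, the mass is at least $(1-\eps)p$ and the cost is at most $\delta^q$. With Step 1, this proves \eqref{eq:crude}.

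\emph{Step 3: Proof of \eqref{eq:fine}.} Assume that $\ell(\beta)<\infty$, and let $\theta=(\delta/\ell(\beta))^q$. If $p\ge\theta$, then \eqref{eq:crude} suffices. So let $p<\theta$. Since $q\le2$,
\begin{equation}\label{eq:ratio}
\ell(\beta)/v=(p/\theta)^{1/q}\le\sqrt{p/\theta}.
\end{equation}
By Step 1, overestimation has probability at most $4/(N\theta\eps^2)$.

For underestimation, let $\alpha=\min\{\beta,\max\{2p,\eps^2\theta/4\}\}$ and $b=Q(\alpha)$. Let $B$ be the event that at least $Np$ samples have $U_i\le\alpha$. Since $\alpha\ge2p$, the Chernoff bound gives
\[
\sP(B^c)\le e^{-N\alpha/8}\le e^{-N\beta/8}+32/(N\theta\eps^2).
\]
Under the uniform law on $(0,p)$, the $L^q$ norm of $Q$ is $v$. By Lemma~\ref{lem:basic}(a), the $L^2$ norm of $b-Q$ is at most $\ell(\beta)\sqrt{\alpha/p}$. Minkowski's inequality and \eqref{eq:ratio} give
\[
b\le v\big(1+\sqrt{\alpha/\theta}\big).
\]
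Let $\widehat c$ be the least cost of moving empirical mass $p$ to $\set$. Scaling down this transport shows that $\widehat p_N\ge p\min\{1,\delta^q/\widehat c\}$.

If $2p\le\eps^2\theta/4$, then $b\le v(1+\eps/2)$. On $B$ we have $\widehat c\le pb^q\le\delta^q(1+\eps/2)^2$, and so $\widehat p_N\ge(1-\eps)p$.

Otherwise, $\alpha=2p$ and $b\le3v$. Put $R_i=(b^q-D_i^q)\one\{U_i\le p\}$. Then $\sE R_1=pb^q-\delta^q$, and Lemma~\ref{lem:basic}(a) and \eqref{eq:ratio} give
\[
\sE R_1^2\le4b^{2q-2}\cdot2p\,\ell(\beta)^2\le72\,\delta^{2q}/\theta.
\]
Let $\bar R$ be the average of the $R_i$, let $\widehat F$ be the fraction of samples with $U_i\le p$, and let $\lambda=\min\{1,p/\widehat F\}$. Move the proportion $\lambda$ of each sample with $U_i\le p$. On $B$, we can complete the moved mass to $p$ with samples satisfying $p<U_i\le\alpha$, whose distances are at most $b$. Hence $\widehat c\le pb^q-\lambda\bar R$ on $B$, which implies
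\[
\widehat c-\delta^q\le\sE R_1-\lambda\bar R\le|\bar R-\sE R_1|+|\widehat F-p|\,\sE R_1/p.
\]
Since $(\sE R_1)^2\le p\,\sE R_1^2$, the right side has second moment at most $4\sE R_1^2/N$. Therefore $\sP(B,\ \widehat c>(1+\eps)\delta^q)\le288/(N\theta\eps^2)$. Adding the three bounds proves \eqref{eq:fine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vre}]
The support of the law of $D$ is an interval. Indeed, a gap would yield a mollified function of $d(\cdot,\set)$ with positive variance and $\sP_0$-almost surely zero gradient. So $Q$ is continuous on $(0,1)$. By \eqref{eq:crude}, $\widehat p_N\to p_*$ in probability. Hence the empirical $\widehat p_N$-quantile $\widehat u_N$ of the distances tends to $u_*>0$ in probability.

Let $\mathbb G_N(u)=N^{-1/2}\sum_i(\phi_u(D_i)-\sE_0\phi_u(D))$. On $\{\widehat p_N<1\}$, Lemma~\ref{lem:dual} for the nominal and empirical distributions gives
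\[
\mathbb G_N(\widehat u_N)\le\sqrt N(\widehat p_N-p_*)\le\mathbb G_N(u_*).
\]
Near $u_*$, the bounded functions $\phi_u(z)$ are Lipschitz in $u$, uniformly in $z$. They thus form a Donsker class, and $\mathbb G_N(\widehat u_N)-\mathbb G_N(u_*)\to0$ in probability \citep[Example 19.7 and Lemma 19.24]{vdV}. The central limit theorem follows. The variance bound follows from \eqref{eq:second}, and the sufficient conditions from Theorem~\ref{thm:class}.

Finally, let $q=2$ and $m=n=1$, and suppose that \eqref{eq:tail} fails, say on the right. Then there are $r,\eta>0$ and $x_k\to\infty$ such that $p_k=\mu((x_k,\infty))>0$ and $\mu((x_k+r,\infty))\ge\eta p_k$. Choose $u_k$ with $\sE_0[(x_k+u_k-X)_+^2\one\{X>x_k\}]=\delta^2$. For $\set=[x_k+u_k,\infty)$, Lemma~\ref{lem:dual} and the continuity of $Q$ give $p_*=p_k\to0$ and $u_*=u_k\to\infty$. By Minkowski's inequality and Lemma~\ref{lem:basic}(a), $\sqrt{p_k}\,u_k\le\delta+\sqrt{p_k}\,\ell(p_k)\to\delta$. For large $k$, the variable $\phi_{u_k}(D)$ is at least $r/u_k$ on $\{X>x_k+r\}$, and it vanishes on $\{X\le x_k\}$. Hence
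\[
\frac{\sigma^2}{p_k^2}\ge\frac{(1-p_k)\eta r^2}{p_ku_k^2},
\]
which stays bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For the first bound, use \eqref{eq:crude} if $p_*>1/4$. Otherwise, use \eqref{eq:fine} with $\beta=1/2$ and $\ell(1/2)^2\le2\CP$.

Now let $\theta_0=(\delta/\ell(\delta))^q$. For $\delta\le1/2$, we have $c_\mu\log^{-3}(1/\delta)\le\ell(\delta)\le\sqrt{2\CP}$. We can therefore choose $\delta_0$ so that $\delta^3\le\theta_0\le\sqrt\delta\le6^{-8}/50$ for all $\delta\le\delta_0$.

For the upper bound, take $N=\lceil C/(\theta_0\eps^2)\rceil$ and $\beta=\sqrt\delta$. If $p_*>\beta/2$, then $p_*>\theta_0/2$, and we use \eqref{eq:crude}. Otherwise, we use \eqref{eq:fine}, noting that $\ell(\beta)\le6\ell(\delta)$ and $N\beta\ge C$. For large $C$, the failure probability is at most $1/4$ in both cases.

For the lower bound, take $r=6^{-4}\ell(\delta)$ and $\theta=(\delta/r)^q=6^{4q}\theta_0\le1/50$. Since $\eps\ge\delta$, we have $\eps^2\theta/50\ge\delta^8$. Lemma~\ref{lem:basic}(c) gives $\ell(\eps^2\theta/50)\ge6^{-3}\ell(\delta)=6r$. Lemma~\ref{lem:hard} then yields $N^*(\eps,\delta)\ge c/(\theta_0\eps^2)$. The expression in terms of $s(\cdot)$ follows from Theorem~\ref{thm:letter}.

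(b) The upper bound follows from \eqref{eq:crude}. Since $\ell\equiv\infty$ by Theorem~\ref{thm:class}(a), Lemma~\ref{lem:hard} applies with $\theta=p$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:coarea}
Let $G$ be positive, bounded and continuous on $\bbR^{mn}$, with $\int G\,\rd\mu^n=1$. Let $L>1$ and $r,s>0$, with $r\ge2\ell_n(1/L)$. Then
\[
\cI_s(G)\ge\frac34\int(G-L)_+\,\rd\mu^n-\frac{r^2}s\int_{G>L}G\,\rd\mu^n.
\]
\end{lemma}
\begin{proof}
Let $G_r(x)=\min_{\|y-x\|\le r}G(y)$. For $z\ge L$, the open set $A=\{G>z\}$ has measure at most $1/L$, and $\{G_r>z\}\subset\{d(\cdot,A^c)\ge r\}$. Markov's inequality gives $\mu^n(G_r>z)\le\mu^n(G>z)/4$. Hence
\[
\int_{G>L}(G-G_r)\,\rd\mu^n\ge\int_L^\infty\big(\mu^n(G>z)-\mu^n(G_r>z)\big)\,\rd z\ge\frac34\int(G-L)_+\,\rd\mu^n.
\]
In \eqref{eq:I}, take $y$ attaining $G_r(x)$ when $G(x)>L$, and $y=x$ otherwise.
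\end{proof}

\begin{lemma}\label{lem:hard}
Let $0<\eps\le10^{-4}$, $0<\theta\le1/50$ and $r=\delta\theta^{-1/q}$. If $\ell(\eps^2\theta/50)\ge6r$, then $N^*(\eps,\delta;\theta)\ge c/(\theta\eps^2)$.
\end{lemma}
\begin{proof}
We hide copies of a small, deep set in randomly chosen blocks of coordinates. A net prevents queries from seeing distant copies, and a mask prevents them from inspecting too many blocks at once.

\emph{Step 1: Construction.} By Lemma~\ref{lem:basic}(b), there is an open set $A_0\subset\bbR^{mk}$, with $0<a=\mu^k(A_0)\le\eps^2\theta/50$, such that the closed sets $A_i=\{d(\cdot,A_0^c)\ge ir\}$, $i=1,2$, satisfy $\mu^k(A_2)\ge a/2$. Let $n=kM$ for a large $M$. Write $x=(x^1,\dots,x^M)$ with $x^j\in\bbR^{mk}$, and let $J_i(x)=\{j:x^j\in A_i\}$ for $i=0,1,2$.

Lift a maximal $r$-separated subset of the torus $\bbR^{mn}/(r\mathbb Z)^{mn}$ to $\bbR^{mn}$. The resulting periodic set is $r$-separated and lies within distance $r$ of every point. The open balls of radius $r/2$ around its points are disjoint, so those of radius $r/4$ cover at most a fraction $2^{-mn}$ of the space. Averaging over translations, we find a translate $\Lambda$ with $\mu^n(d(\cdot,\Lambda)<r/4)\le2^{-mn}$.

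Define the mask $\cK=\{x:|J_1(x)|\ge2Ma\}$. For $S\subset\{1,\dots,M\}$, define the closed set
\[
\set_S=\Lambda\cup\cK\cup\bigcup_{j\in S}\{x:x^j\in A_2\},
\]
and let $D_S=d(\cdot,\set_S)\le r$.

\emph{Step 2: Information in a Query.} If $j\notin J_1(x)$, then $d(x^j,A_2)>r$, so the $j$th piece contains no point of $\set_S$ nearest to $x$. The answer at $x$ thus depends on $S$ only through $S\cap J_1(x)$. If $x\in\cK$, the answer is $\{x\}$ for every $S$. Hence each query can be answered by reading fewer than $2Ma$ of the bits $\one\{j\in S\}$.

\emph{Step 3: The Worst-Case Probabilities.} By Lemma~\ref{lem:dual} and $D_S\le r$, the worst-case probability of $\set_S$ is $\min\{1,V(S)\}$, where
\[
V(S)=\inf_{0<u\le r}\big\{(\delta/u)^q+\sE_0\phi_u(D_S(X))\big\}\ge\theta.
\]
In particular, every $\set_S$ has $p_*\ge\theta$. Adding $j$ to $S$ changes $D_S$ only on $\{x^j\in A_1\}$, so it changes $V$ by at most $a$.

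Call $x$ \emph{typical} if $d(x,\Lambda)\ge r/4$, $|J_0(x)|<2Ma$ and $|J_2(x)|\ge Ma/3$. By the law of large numbers, we can fix $M\ge1/a$ so that typical points have measure at least $1-\theta$. If $x$ is typical and $y\in\cK$, there is some $j\in J_1(y)\setminus J_0(x)$, and so $\|x-y\|\ge r$. It follows that
\begin{equation}\label{eq:typical}
D_S(x)\ge r/4\quad\text{if $x$ is typical and }S\cap J_0(x)=\emptyset.
\end{equation}

Let $\pi=\theta/(Ma)$ and $\gamma=3000\eps\le1$. With iid uniform variables $U_j$, put $S=\{j:U_j\le\pi\}$ and $S'=\{j:U_j\le(1+\gamma)\pi\}$. Taking $u=r/4$ and using \eqref{eq:typical}, we get
\[
\sE V(S)\le\sE V(S')\le16\theta+\theta+2Ma\cdot2\pi=21\theta.
\]
For $u\le r$ and $z\ge r/4$, we have $\phi_u(0)-\phi_u(z)\ge1/16$. Since $D_{S'}\le D_S$, this gives
\[
V(S')-V(S)\ge\tfrac1{16}\,\mu^n(D_S\ge r/4,\ D_{S'}=0).
\]
For a typical $x$, the set $S$ misses $J_0(x)$ with probability at least $1-2\theta$. Given this, $S'$ meets $J_2(x)$ with probability at least $1-e^{-\gamma\theta/3}$. By \eqref{eq:typical} and Fubini's theorem,
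\begin{equation}\label{eq:gap}
\sE V(S')-\sE V(S)\ge\tfrac1{16}(1-\theta)(1-2\theta)(1-e^{-\gamma\theta/3})\ge\gamma\theta/60=50\eps\theta.
\end{equation}
By the Efron--Stein inequality, $V(S)$ and $V(S')$ have variance at most $2\pi Ma^2=2\theta a$. Each therefore lies within $\eps\theta$ of its mean with probability at least $24/25$. When it does, it is at most $22\theta<1$ and equals the worst-case probability.

\emph{Step 4: Testing.} Consider an algorithm with $N$ queries that succeeds with probability at least $3/4$ whenever $p_*\ge\theta$. On each of the random inputs $\set_S$ and $\set_{S'}$, its output is within $23\eps\theta$ of the corresponding mean of $V$ with probability at least $0.71$. By \eqref{eq:gap}, the two output laws are at total variation distance at least $0.42$.

By Step 2, the algorithm can be simulated by adaptively reading at most $2MaN$ distinct bits. The bits are iid with mean $\pi$ in one case and $\pi'=(1+\gamma)\pi\le1/2$ in the other. Each new bit contributes relative entropy at most $(\gamma\pi)^2/(\pi'(1-\pi'))\le2\gamma^2\pi$. By the chain rule, the output laws have relative entropy at most $4N\gamma^2\theta$. Pinsker's inequality gives $4N\gamma^2\theta\ge2(0.42)^2$, which proves the lemma.
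\end{proof}

\end{document}
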